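# The Exact Cost per User in Collaborative Cascading Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear cascading bandits on a fixed item set in $\mathbb R^d$. There are $u$ users in $m$ unknown clusters, and each user receives $n$ lists of length $K$, where $2\le K<d$. The cluster vectors are drawn from a continuous prior under which the best list has a margin. We prove that the optimal Bayesian regret, for the worst partition, is
$$(\bar c+o(1))\,\big(m\ln n+u\ln\min\{n,\,m^{2/K}\}\big),$$
where $\bar c$ is the prior mean of the single-user Graves–Lai constant. This holds when $m=o(u)$ and both $m$ and $n$ outgrow every power of $\ln T$, where $T=un$. Each user thus costs as much as an isolated user who leaves after $m^{2/K}$ visits. Existing clustering bounds charge order $\ln T$ per user. Our algorithm needs no eigenvalue condition, no separation between clusters and no knowledge of $m$.

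## 1 Introduction

A recommender usually shows a short ranked list. In the cascade model, the user reads it from the top and clicks the first attractive item. When many users share a few preference vectors, the agent can learn each vector once. It must still pay to find out which vector belongs to which user.

Zhu, Huang and Xu [20] study this problem on a fixed item set. They state the regret bound $O(d\sqrt{mKT}\ln KT+ud\ln duT)$, assuming that the second-moment matrix of the examined items has its smallest eigenvalue bounded below. Their reason is that a list explores by itself, since users sometimes read past the first item.

This reason is insufficient when $K<d$, as in their simulations. Some direction is then orthogonal to all $K$ optimal items, and only suboptimal lists give information about it. If the item set is finite and the optimal set is unique, linear growth of the smallest eigenvalue therefore forces linear regret. We ask: **what is the free exploration of a list actually worth?**

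It cannot determine a preference vector, but it can recognize one. After $s$ visits with the same list, the click frequencies form a $K$-dimensional *fingerprint* of accuracy $s^{-1/2}$. About $s^{K/2}$ fingerprints can be told apart, so a fingerprint starts to single out one of $m$ clusters at $s\approx m^{2/K}$.

We prove that this count gives the exact answer. Until visit $m^{2/K}$, collaboration does not reduce a user's regret to first order, even if all cluster vectors are revealed to the agent. After that visit, one user per cluster can do almost all remaining exploration, even if nothing is revealed. For $n\ge m^{2/K}$ the cost per user is $(2/K)\,\bar c\ln m$.

Section 2 reviews earlier work. Section 3 gives the model, the algorithm and the theorems, and Section 4 proves them. Section 5 compares the result with worst-case guarantees and with $K=1$. Section 6 lists what remains open.

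## 2 Related Work

Cascading bandits are due to Kveton et al. [10] and Combes et al. [5]. The latter obtain exact constants when user classes are known. Linear models appear in [21], and sharper dependence on $K$ in [19, 3].

Online clustering of bandits began with Gentile et al. [7]. For cascades, Li and Zhang [15] bound the cost of clustering by $O(u(d/(\gamma^2\lambda)+1/\lambda^2)\ln T)$. Here $\gamma$ separates the clusters and $\lambda$ is an eigenvalue bound for randomly drawn items. Li et al. [16] weaken the diversity assumptions through forced exploration, whose length per user is still logarithmic in the inverse failure probability. Lu and Zhang [17] settle the $\sqrt T$ minimax rate, up to logarithms, for single recommendations without features.

Exact logarithmic constants for structured bandits go back to Graves and Lai [8]. Our single-user test follows the estimate, verify and fall back design of [13, 6], and we claim no novelty for it. Logarithmic Bayesian regret for one user is studied in [11, 2]. The count $s^{K/2}$ is classical in information theory [4].

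The closest idea to ours is that regret is bounded in a known finite family of models when the optimal action distinguishes the true model from its rivals [1]; see also [12] and latent bandits [18, 9]. Those results do not give the optimal growth of the cost with the size of a random family. We determine that growth with its constant, and attain it when the family is unknown. We know of no earlier result of this kind.

## 3 Preliminaries

### 3.1 Problem Settings

The finite item set $\mathcal X$ spans $\mathbb R^d$, and $2\le K<d$. A list $X=(x_1,\dots,x_K)$ consists of distinct items. A user with vector $\theta$ clicks position $\ell$ with probability
$$P_{\theta,X}(\ell)=x_\ell^\top\theta\prod_{j<\ell}(1-x_j^\top\theta),$$
and clicks nothing with the remaining probability. The agent sees this outcome and earns 1 for a click. A list is optimal when it contains the $K$ most attractive items, in any order. Let $\Delta_\theta(X)$ be the expected reward lost by showing $X$.

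The $u$ users are partitioned arbitrarily into at most $m\le u$ clusters. Each cluster then draws its common vector independently from a prior $p$ on a known set $\Theta$. Write $\theta_i$ for the vector of user $i$. In round $t\le T$ the agent sees a user $i_t$ and chooses a list $X_t$. The schedule $(i_t)$ is fixed in advance and includes every user. The Bayesian regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Delta_{\theta_{i_t}}(X_t).$$

### 3.2 Notations

**Assumption A (Margin).** $\Theta$ is a finite union of compact convex sets with nonempty interior. For every $\theta\in\Theta$, all $x^\top\theta$ lie in $(0,1)$, and the set $S(\theta)$ of the $K$ most attractive items is unique and linearly independent.

**Assumption B (Prior).** The density of $p$ on $\Theta$ is bounded above and away from zero.

**Assumption C (Arrivals).** Let $N_j(t)$ count the visits of user $j$ up to round $t$. Whenever $N_j(t)>0$, we have $N_j(t)\ge N_{i_t}(t)/2-9\ln T$.

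Assumptions A and B hold throughout. Assumption C is used only for the upper bound. It covers round-robin service and serving users one after another with equal numbers of visits. By Bernstein's inequality, it also holds for uniform random arrivals with probability at least $1-2/T$.

The letter $C$ denotes constants depending only on $\mathcal X,K,\Theta,p$ and accuracy parameters such as $\varepsilon$. Let $\mathcal S=\{S(\theta):\theta\in\Theta\}$, and fix an order on each $S\in\mathcal S$ so that it is also a list. Put
$$\varphi_S(\theta)=(x^\top\theta)_{x\in S},\qquad \pi_S(\theta)=(P_{\theta,S}(\ell))_{\ell\le K},\qquad \mathrm{KL}_X(\theta,\theta')=\mathrm{KL}(P_{\theta,X}\|P_{\theta',X}).$$
We use three elementary facts.

**(F1)** The map $S(\cdot)$ is locally constant. By compactness, some $\eta>0$ bounds from below all outcome probabilities, all nonzero $\Delta_\theta(X)$, the gap between the $K$-th and $(K+1)$-th attraction probabilities, and $\|\theta-\theta'\|$ whenever $S(\theta)\ne S(\theta')$.

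**(F2)** If $X$ is an ordering of $S$, then $\mathrm{KL}_X(\theta,\theta')\le C\|\varphi_S(\theta-\theta')\|^2$. The divergence vanishes exactly when $\varphi_S(\theta)=\varphi_S(\theta')$.

**(F3)** Under $p$, both $\varphi_S(\theta)$ and $\pi_S(\theta)$ have bounded densities on $\mathbb R^K$. Indeed, $\varphi_S$ is linear and onto. The map from $\varphi_S$ to $\pi_S$ is injective, and its Jacobian is triangular with diagonal entries at least $\eta$.

The confusing alternatives to $\theta$ and the Graves–Lai constant are
$$B(\theta)=\{\theta'\in\Theta:\ S(\theta')\ne S(\theta),\ \varphi_{S(\theta)}(\theta')=\varphi_{S(\theta)}(\theta)\},$$
$$c(\theta)=\inf\Big\{\sum_Xw_X\Delta_\theta(X):\ w\ge0,\ \sum_Xw_X\mathrm{KL}_X(\theta,\theta')\ge1\ \text{ for all }\theta'\in B(\theta)\Big\}.\tag{1}$$
Finally, set
$$\bar c=\int c\,dp,\qquad H=\min\{n,m^{2/K}\}.$$
By Lemmas 1 and 3 below, an isolated user with $n$ visits has optimal Bayesian regret $(\bar c+o(1))\ln n$.

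### 3.3 Fingerprint Matching

Lemma 1 provides a single-user procedure $\mathrm{Test}(L)$. It lasts at most $C_0L$ visits and returns $S(\theta)$ except with probability $e^{-L}$. Its Bayesian regret is at most $(\bar c+\varepsilon)L+C_0$.

Set $L=2\ln\ln T$ and $D=\lceil\max\{C_0,9\}\ln T\rceil$. Cut each user's visits into blocks of length $D$, numbered from 0. The agent uses a block in other decisions only after that block ends. There are three main kinds of block.

- A **check** runs $\mathrm{Test}(L)$ and shows its answer for the rest of the block.
- An **audit** does the same with $\mathrm{Test}(\ln T)$.
- An **ordinary** block shows the user's *guess* $S_i$.

Block 0 is a check. Its answer is the guess $S_i$, which never changes. An audited user is *confirmed* if the audit returned $S_i$, and *retired* otherwise.

The fingerprint $F_i(k)\in[0,1]^K$ lists the click frequencies at the $K$ positions over the first $k$ ordinary blocks of user $i$. It is *available* once those blocks have ended. A *$k$-cell* is a half-open cube of the grid with side $k^{-1/2}$ in $\mathbb R^K$.

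**Algorithm 1.** At the start of block $b\ge1$ of user $i$, let $k=\lfloor b/2\rfloor-D$ and apply the first rule that fits.

1. If $i$ is confirmed, run an ordinary block. If $i$ is retired, show the audit's answer.
2. If some check of $i$ disagreed with $S_i$, run an audit.
3. If $k\le0$, run an ordinary block.
4. Let $q$ be the number of checks of $i$ so far. Let $W$ be the number of $k$-cells containing an available $F_j(k)$ with $S_j=S_i$. If $e^{(q-1)L}<Wk^{1-K/2}$, run a check.
5. If a confirmed user $j$ has $S_j=S_i$ and an available $F_j(k)$ with $\|F_j(k)-F_i(k)\|_\infty\le2k^{-1/2}$, run an ordinary block. We say that $j$ *vouches* for $i$.
6. Toss a coin with heads probability $1/D$. Run an audit on heads and an ordinary block on tails.

Rule 4 asks for more checks when fingerprints are crowded, because accidental matches are then more likely. The coin keeps a whole cluster from being audited at once.

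**Theorem 1.** *For every $\varepsilon>0$, Algorithm 1 with a sufficiently accurate Test has the following guarantee for $T\ge C$. Suppose Assumption C holds and no user has more than $n$ visits. Then, for every partition into at most $m$ clusters,*
$$R(T)\le(\bar c+\varepsilon)(m\ln T+u\ln H)+Cu\ln\ln T .$$

**Theorem 2.** *Let $\varepsilon>0$, and suppose every user has at least $n$ visits. For every policy, even one that knows $m$ and the schedule, some partition into at most $m$ clusters gives*
$$R(T)\ge(\bar c-\varepsilon)\big(m\ln n+(u-m)\ln H\big)-Cu .$$

**Corollary 1.** *Let each user have $n$ visits, under Assumption C. If $T\to\infty$, $m/u\to0$ and $\ln H/\ln\ln T\to\infty$, then*
$$\inf_{\text{policies}}\ \max_{\text{partitions}}R(T)=(\bar c+o(1))\,(m\ln n+u\ln H).$$

*Proof.* Theorem 2 gives the lower bound. If $H=m^{2/K}$, apply Theorem 1, using $m\ln T\le m\ln n+u+m\ln m$ and $m\ln m=o(u\ln H)$. If $H=n$, run $\mathrm{Test}(\ln n)$ for each user and keep its answer. ∎

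## 4 Regret Analysis

### 4.1 Proof Outline

Part 1 proves Theorem 1. The checks of one user cost about $\bar c\ln H$, and each cluster pays for about one audit. The main step concerns a user with a wrong guess who matches another cluster by accident. Such a match has probability of order $Wk^{-K/2}$. Rule 4 makes the probability that the wrong guess survives at most $e^{-L}/(Wk^{1-K/2})$. The product is $e^{-L}/k$, whose sum over blocks is small.

Part 2 proves Theorem 2. Shortly before visit $m^{2/K}$, every confusing alternative to a typical cluster is approximated by another actual cluster with an indistinguishable fingerprint. An exchangeability argument shows that a good policy cannot neglect these other clusters. It must therefore satisfy all the constraints in (1).

### 4.2 Proof of Part 1

For each user, draw in advance a sequence of checks, one audit, a sequence of ordinary blocks for each possible guess, and one coin per block. These are independent given the cluster vectors. The algorithm consumes them as needed, so $F_i(k)$ is defined even when it is unavailable. A block cut short by the horizon costs no more than the full block.

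**Step 1: availability.** We always have $W\le(\sqrt k+1)^K\le2^Kk^{K/2}$. A user therefore runs at most $2+\ln(2^KT)/L\le D-2$ checks. Hence a user who is not retired has at most $D-1$ blocks that are not ordinary.

When $i$ starts block $b$, Assumption C shows that every user seen so far has finished at least $\lfloor b/2\rfloor-1$ blocks. For $k\ge1$ it follows that
$$F_j(k)\text{ is available for every user }j\text{ who has been seen and is not retired.}\tag{2}$$

**Step 2: checks.** Let $G$ be the event that $\|F_i(k)-\pi_{S_i}(\theta_i)\|_\infty\le k^{-1/2}$ for all $i$ and all $1\le k\le T$. Hoeffding's inequality gives $\mathbb P(G^c)\le2KT^2e^{-2D}\le1/T$.

On $G$, the fingerprints from one cluster with one guess meet at most $3^K$ cells. Since $k\le n$ and $K\ge2$,
$$Wk^{1-K/2}\le3^K\min\{k,\ mk^{1-K/2}\}\le3^KH.$$
Thus on $G$ each user runs at most $Q=2+\lfloor\ln(3^KH)/L\rfloor$ checks. For large $T$, the expected regret of a user's first $Q$ pre-drawn checks is at most
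$$Q\big((\bar c+\varepsilon)L+C_0+De^{-L}\big)\le(\bar c+2\varepsilon)\ln H+C\ln\ln T.\tag{3}$$
Call a user *unsound* if one of these $Q$ checks errs. Given the vectors, this has probability at most $Qe^{-L}\le C/\ln T$.

**Step 3: audits.** Condition on the vectors and fix a cluster $I$. Call a block *eligible* if it is governed by rule 6 and belongs to a user in $I$ whose guess is correct. Let $\tau_I$ be the first round in which an eligible block with heads ends, or $T$ if there is none.

The schedule fixes when each block ends, and a coin affects no other block before that time. We may therefore reveal each coin at the end of its block. In this order, each eligible block shows heads with conditional probability $1/D$. So at most $D$ eligible blocks end by $\tau_I$ in expectation, and at most $|I|$ more are in progress at $\tau_I$.

Whether a block is eligible and starts by $\tau_I$ does not depend on its own coin. The expected number of such blocks with heads is therefore at most $1+|I|/D$.

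Call a user's pre-drawn audit *listed* if it is run in such a block or if the user is unsound. Cluster $I$ has at most $1+C|I|/\ln T$ listed audits in expectation. Given the vectors, being listed is independent of the audit's own outcomes. An audit costs at most $D$, so Lemma 1 bounds the expected regret of all listed audits by
$$(\bar c+\varepsilon)\,m\ln T+Cu.\tag{4}$$

Let $E$ be the event that $G$ holds and no listed audit errs. Each audit errs with probability at most $1/T$, so
$$T\,\mathbb P(E^c)\le Cu.\tag{5}$$

We claim that on $E$ every audit that is run is listed. Only sound users need an argument. A sound user $i\in I$ has a correct guess and, on $G$, never triggers rule 2. Its audit must therefore be run in an eligible block.

Suppose that block starts after $\tau_I$. The user $j$ whose audit ended at $\tau_I$ has a correct guess and a listed audit, so $j$ is confirmed. By (2) and $G$, user $j$ vouches for $i$. Rule 6 is then not reached, which proves the claim.

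Consequently, on $E$ all audits that are run are correct. Confirmed users have correct guesses, users with correct guesses never retire, and rule 1 causes no regret.

**Step 4: wrong guesses.** On $E$, the remaining regret comes from ordinary blocks with a wrong guess, under rules 3, 5 and 6.

A guess is wrong with probability at most $e^{-L}$. Given a wrong guess, rule 3 accounts for at most $2D+1$ blocks, and rule 6 for at most $D$ ordinary blocks in expectation. These two rules cost at most $e^{-L}(3D+1)D\le C$ per user.

For rule 5, fix a user $i$, a block $b$ with $k\ge1$, and a set $S\in\mathcal S$. Let $A$ be the event that $E$ holds, $S_i=S\ne S(\theta_i)$, and rule 5 governs this block. Condition on the vectors and pre-drawn data of all clusters other than that of $i$.

Let $J$ be the set of users in those clusters who are seen before the block starts and satisfy $S_j=S(\theta_j)=S$. Let $W_J$ count the $k$-cells occupied by $\{F_j(k):j\in J\}$. The conditioning fixes these cells, while $\theta_i$ still has law $p$. On $A$, two things happen.

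First, the voucher $j$ has $S(\theta_j)=S\ne S(\theta_i)$, so $j\in J$. Hence $W_J\ge1$, and $\pi_S(\theta_i)$ lies within $3k^{-1/2}$ of one of the $W_J$ cells in the maximum norm. This region has volume at most $7^KW_Jk^{-K/2}$. By (F3), its probability is at most $CW_Jk^{-K/2}$.

Second, no user in $J$ retires, so (2) gives $W\ge W_J$. Let $q_J$ be the least positive integer with $e^{(q_J-1)L}\ge W_Jk^{1-K/2}$. Rules 2 and 4 did not apply, so the first $q_J$ checks of $i$ all returned $S$. Given also $\theta_i$ with $S(\theta_i)\ne S$, this has probability at most
$$e^{-q_JL}\le\frac{e^{-L}}{W_Jk^{1-K/2}}.$$

Multiplying the two bounds gives $\mathbb P(A)\le Ce^{-L}/k$. Each value of $k$ arises from two blocks. Summing over $b$ and $S$, rule 5 costs at most $CDe^{-L}\ln T\le C$ per user.

Add these costs to (4), (5) and $u$ times (3). Replacing $\varepsilon$ by $\varepsilon/2$ proves Theorem 1. ∎

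### 4.3 Proof of Part 2

We may assume $\varepsilon<\min\{\bar c,1/2\}$.

If $m<1/\varepsilon$, take any partition into exactly $m$ clusters. The first $n$ visits to one cluster form a single-user problem, because the other clusters are independent and can be simulated. By Lemma 3(b), each cluster costs at least $(\bar c-\varepsilon)\ln n-C$. This suffices, since $\ln H\le C$.

Otherwise let $M=\lceil\varepsilon m\rceil\le2\varepsilon m$. Put $m-M$ users in singleton clusters. Give each remaining user an independent uniform label in $\{1,\dots,M\}$, and let label $j$ carry a vector $\vartheta_j$ drawn independently from $p$.

Each singleton costs at least $(\bar c-\varepsilon)\ln n-C$, as above. Now consider a labelled user. Given $\vartheta_1,\dots,\vartheta_M$, all other users' vectors are independent of this user's label, so those users can be simulated. Since $\min\{n,M^{2/K}\}\ge\varepsilon H$, Lemma 3(a) shows that this user costs at least $(\bar c-\varepsilon)\ln H-C$.

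The regret averaged over the labels is thus at least
$$(\bar c-\varepsilon)\big((1-2\varepsilon)m\ln n+(u-m)\ln H\big)-Cu.$$
Some labelling attains this bound, and it defines a partition into at most $m$ clusters. Rescaling $\varepsilon$ proves Theorem 2. ∎

### 4.4 Technical Lemmas

**Lemma 1 (Single-user test).** *The function $c$ is bounded and measurable. For every $\varepsilon>0$ there are a constant $C_0$ and procedures $\mathrm{Test}(L)$, $L\ge1$, with the following properties. The procedure lasts at most $C_0L$ visits and returns a member of $\mathcal S$. For every $\theta\in\Theta$ it errs with probability at most $e^{-L}$. Its Bayesian regret is at most $(\bar c+\varepsilon)L+C_0$.*

*Proof.* Call $w\ge0$ *admissible at $\theta$* if $\sum_Xw_X\mathrm{KL}_X(\theta,\theta')>1$ for all $\theta'\in\Theta$ with $S(\theta')\ne S(\theta)$. These $\theta'$ form a compact set, so admissibility is an open condition in $(\theta,w)$.

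The infimum in (1) is unchanged if taken over admissible rational $w$. To see this, take a feasible $w$ and multiply it by $1+\delta$, where $\delta>0$. The alternatives at which the sum is still at most 1 form a compact set disjoint from $B(\theta)$. By (F2), $\mathrm{KL}_{S(\theta)}(\theta,\cdot)$ is bounded away from zero on that set. Adding enough weight to the list $S(\theta)$ makes $w$ admissible at no cost. Openness then allows a rational approximation.

Enumerate the nonnegative rational vectors as $w^1,w^2,\dots$, with $w^1$ a large constant vector. It is admissible everywhere, by (F1) and because $\mathcal X$ spans $\mathbb R^d$. Let $c_s(\theta)$ be the least cost of an admissible vector among $w^1,\dots,w^s$. The functions $c_s$ are bounded and upper semicontinuous, and they decrease to $c$. This proves the first claim. Fix $s$ with $\int c_s\,dp\le\bar c+\delta$.

The procedure has three stages.

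1. Show each item in first position $\lceil\sqrt L\rceil$ times. Let $\hat\theta\in\Theta$ be a least-squares fit to the first-position click rates. Then $\mathbb E\|\hat\theta-\theta\|\le CL^{-1/4}$.
2. Let $w$ attain $c_s(\hat\theta)$, and show each list $X$ exactly $n_X=\lceil(1+\delta)(L+1)w_X\rceil$ times. Return $S(\hat\theta)$ if, on these new data, the log-likelihood ratio of $\hat\theta$ to every $\theta'$ with $S(\theta')\ne S(\hat\theta)$ is at least $L+1$.
3. Otherwise show each item first $\lceil CL\rceil$ times. Return the member of $\mathcal S$ with the largest total empirical attraction.

If $S(\hat\theta)\ne S(\theta)$, the true $\theta$ is one of the alternatives in stage 2, and its likelihood ratio has mean 1. By Markov's inequality, stage 2 errs with probability at most $e^{-L-1}$. By Hoeffding's inequality and (F1), so does stage 3 when its constant is large enough. The total error is at most $e^{-L}$.

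Let $\hat P_X$ be the empirical outcome distribution of $X$ in stage 2. By admissibility and (F1), every log-likelihood ratio in that stage is at least
$$(1+\delta)(L+1)-C\sum_Xn_X\|\hat P_X-P_{\hat\theta,X}\|_1.$$
The sum has mean at most $CL^{3/4}$, so stage 3 occurs with probability at most $CL^{-1/4}$. Since $\Delta_\theta(X)$ is Lipschitz in $\theta$, the expected regret at $\theta$ is at most
$$(1+\delta)L\,\mathbb E_\theta c_s(\hat\theta)+CL^{3/4}.$$
Upper semicontinuity gives $\limsup_{L\to\infty}\mathbb E_\theta c_s(\hat\theta)\le c_s(\theta)$. Integrate using the reverse Fatou lemma, take $\delta$ small, and let $C_0$ absorb bounded $L$. ∎

In the next lemma, $\rho(\theta)$ denotes the expected regret over $h$ visits of a single-user policy when the user's vector is $\theta$. The lemma also holds for $K=1$.

**Lemma 2 (Approximate alternatives).** *For almost every $\theta\in\Theta$ and every $\delta\in(0,1/2)$, there are $h_0$, $\kappa>0$, points $\theta^1,\dots,\theta^r\in B(\theta)$, and sets $U_j(h)\subset\Theta$ containing $\theta^j$, such that the following hold for $h\ge h_0$.*

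*(i) We have $p(U_j(h))\ge\kappa h^{-K/2}$, and $\|\varphi_{S(\theta)}(\theta'-\theta)\|\le h^{-1/2}$ for all $\theta'\in U_j(h)$.*

*(ii) Let $h^\delta\le Z\le h^{1-\delta}$. For any policy, if each $U_j(h)$ contains a point $\theta'_j$ with $\rho(\theta'_j)\le Z$, then $\rho(\theta)\ge(1-\delta)c(\theta)\ln(h/Z)$.*

*Proof.* Write $S=S(\theta)$. If $B(\theta)$ is empty, then $c(\theta)=0$ and we take $r=0$.

The map $\varphi_S$ sends each convex piece of $\Theta$ onto a convex body, whose boundary is null. For almost every $\theta$, the point $\varphi_S(\theta)$ avoids all these boundaries. The affine space $\theta+\ker\varphi_S$ then meets the interior of every piece that it meets. Since $S(\cdot)$ is constant on each piece, convexity shows that interior points of $\Theta$ are dense in $B(\theta)$.

Fix a small $\beta>0$. Choose $\sigma\in(0,\eta)$ so that each $\mathrm{KL}_X(\theta,\cdot)$ changes by at most $\beta$ over distance $2\sigma$. Let $\theta^1,\dots,\theta^r$ be a $\sigma$-net of $B(\theta)$ made of interior points of $\Theta$, and set
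$$U_j(h)=\{\theta'\in\Theta:\ \|\theta'-\theta^j\|\le\sigma,\ \|\varphi_S(\theta'-\theta)\|\le h^{-1/2}\}.$$
This set contains a box around $\theta^j$ with $K$ sides of order $h^{-1/2}$ and $d-K$ sides of constant length. That proves (i). By (F1), no point of $U_j(h)$ has optimal set $S$.

For (ii) we may assume $\rho(\theta)\le Z$, since $Z\ge h^\delta$ exceeds the claimed bound for large $h$. Let $\nu_X$ be the expected number of uses of $X$ under $\theta$. Let $A$ be the event that at least half of the lists shown are not orderings of $S$. By (F1), both $\mathbb P_\theta(A)$ and $\mathbb P_{\theta'_j}(A^c)$ are at most $2Z/(\eta h)$.

The Bretagnolle–Huber inequality states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ [14, Theorem 14.2]. Together with the chain rule for divergence, it gives
$$\sum_X\nu_X\mathrm{KL}_X(\theta,\theta_j')\ge\ln\frac{\eta h}{8Z}.$$
By (F2) and (i), the orderings of $S$ contribute at most $C$. The other lists have total weight at most $\rho(\theta)/\eta$. Every $\theta''\in B(\theta)$ is within $2\sigma$ of some $\theta'_j$, so
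$$\sum_X\nu_X\mathrm{KL}_X(\theta,\theta'')\ge\Lambda:=\ln(h/Z)-C-\beta\rho(\theta)/\eta .$$
If $\Lambda>0$, then $\nu/\Lambda$ is feasible in (1). In either case $\rho(\theta)\ge c(\theta)\Lambda$. Rearrange, then take $\beta$ small and $h_0$ large, using $\ln(h/Z)\ge\delta\ln h$. ∎

**Lemma 3 (Revealed cluster vectors).** *For every $\varepsilon>0$ there is $C$ such that the following hold for all $M,n\ge1$ and all single-user policies.*

*(a) Let $\vartheta_1,\dots,\vartheta_M$ be drawn independently from $p$ and revealed to the policy. Let the user's vector be a uniformly chosen one of them. Then the expected regret over $n$ visits is at least $(\bar c-\varepsilon)\ln\min\{n,M^{2/K}\}-C$.*

*(b) If the user's vector is drawn from $p$ and nothing is revealed, the expected regret is at least $(\bar c-\varepsilon)\ln n-C$.*

*Proof.* Extra information can only help the policy. In (b), we may reveal the true vector shuffled among $\lfloor n^{K/2}\rfloor-1$ independent draws from $p$. In (a) with $M>n^{K/2}$, we may reveal a random set of $\lfloor n^{K/2}\rfloor$ indices containing the true one. It therefore suffices to prove (a) when $M^{2/K}\le n$. Since $C$ absorbs bounded $M$, we consider an arbitrary sequence of policies with $M\to\infty$.

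Fix a small $a>0$, and put $h=\lfloor M^{2(1-a)/K}\rfloor\le n$ and $Z=M^{3a}$. Then
$$M^a\le Mh^{-K/2}\le CM^a,$$
and $h^\delta\le Z\le h^{1-\delta}$ for small fixed $\delta$ and large $M$.

Given the revealed vectors, let $\rho_j$ be the expected regret over the first $h$ visits when the user's vector is $\vartheta_j$. Letting the policy shuffle its input does not change its Bayesian regret, and it makes the pairs $(\vartheta_j,\rho_j)$ exchangeable. We must bound $\mathbb E\rho_1$ from below, and may assume $\mathbb E\rho_1\le\bar c\ln M$.

Call distinct indices $j,j'$ *neighbours* if $\|\varphi_S(\vartheta_j-\vartheta_{j'})\|\le h^{-1/2}$ for some $S\in\mathcal S$. Let $g$ count the neighbours of index 1. Given $\vartheta_1$, it is binomial with mean at most $CM^a$, by (F3). Hence $\mathbb Eg^2\le CM^{2a}$. The neighbour relation is symmetric, so exchangeability, Cauchy–Schwarz and Markov's inequality give
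$$\begin{aligned}\mathbb P(\text{some neighbour }j\text{ of }1\text{ has }\rho_j>Z)&\le\sum_{j\ne1}\mathbb P(j\text{ is a neighbour of }1,\ \rho_j>Z)\\&=\mathbb E\big[g\,\mathbb I\{\rho_1>Z\}\big]\le CM^a\sqrt{\frac{\ln M}{M^{3a}}}\longrightarrow0.\end{aligned}\tag{6}$$

Let $\Gamma$ be the event that every neighbour of 1 has $\rho_j\le Z$, and yet $\rho_1<(1-\delta)c(\vartheta_1)\ln(h/Z)$. Condition on $\vartheta_1=\theta$, with $\theta$ as in Lemma 2. By (i), every revealed vector in one of the sets $U_j(h)$ belongs to a neighbour of 1. By (ii), for $h\ge h_0$ the event $\Gamma$ forces one of these sets to contain no revealed vector. Therefore
$$\mathbb P(\Gamma\mid\vartheta_1=\theta)\le r\exp\big(-\kappa(M-1)h^{-K/2}\big)\longrightarrow0.$$
Dominated convergence gives $\mathbb P(\Gamma)\to0$. Using (6) and the boundedness of $c$,
$$\mathbb E\rho_1\ge\big((1-\delta)\bar c-o(1)\big)\Big(\frac{2(1-a)}K-3a\Big)\ln M.$$
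Take $a$ and then $\delta$ small. ∎

## 5 Example and Comparison

The constant $\bar c$ is positive already in the tabular model. Let $\mathcal X$ be the standard basis. Let $p$ be uniform on those $\theta\in[0.1,0.9]^d$ whose $K$-th largest coordinate exceeds the next by at least $0.1$. Take $\theta$ near $(0.8,\dots,0.8,0.5,0.2,\dots,0.2)$, with $0.5$ in position $K$. Raising coordinate $K+1$ to $0.8$ gives a point of $B(\theta)$. Only suboptimal lists distinguish it from $\theta$, so $c(\theta)>0$.

The next statement shows that Theorem 1 cannot come from a sharper analysis of any algorithm with a worst-case $\tilde O(\sqrt T)$ guarantee in this model. It also shows that $K\ge2$ is needed.

**Proposition 1.** *Fix $u\ge2$, give each user $n$ visits, and let $n\to\infty$. Suppose that either*

*(a) the policy has expected regret at most $n^{1/2+o(1)}$ on every fixed instance with two clusters whose vectors lie in $\Theta$ at distance at least $\eta$, or*

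*(b) $K=1$, and the policy has Bayesian regret at most $n^{o(1)}$ for every partition into two clusters.*

*Then its Bayesian regret when all users form one cluster is at least $(\bar c/2-o(1))\,u\ln n$.*

*Proof.* Fix a user $i$ and give all other users the vector $\theta$. Simulating them defines a single-user policy for $i$. Let $\rho^\theta(\theta')$ be its regret when $\theta_i=\theta'$. We apply Lemma 2 with $h=n$, $Z=n^{1/2+2\delta}$ and $\delta$ small.

Under (a), the fixed points $\theta^j$ satisfy $\rho^\theta(\theta^j)\le Z$ for large $n$.

Under (b), Markov's inequality gives $\int\rho^\theta\,dp\le n^\delta$ outside a set of $\theta$ of vanishing probability. For such $\theta$, part (i) yields a point in each $U_j(n)$ with regret at most $n^{1/2+\delta}/\kappa$. This is at most $Z$ for large $n$.

In both cases, part (ii) and dominated convergence show that $\rho^\theta(\theta)\ge(1-\delta)(\frac12-2\delta)c(\theta)\ln n$ with $p$-probability tending to 1. Integrate, sum over $i$, and let $\delta\to0$. ∎

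For $K\ge2$ and the same one-cluster partition, Theorem 1 gives $(\bar c+\varepsilon)\ln T+Cu\ln\ln T$. This is asymptotically smaller by a factor of about $u/2$. It also follows that Algorithm 1 does not in general have a worst-case $\sqrt T$ guarantee.

## 6 Conclusion

A list shorter than the dimension cannot supply the eigenvalue condition of [20], but its free feedback has an exact value. It shortens each user's effective horizon from $n$ to $\min\{n,m^{2/K}\}$ and leaves the leading constant unchanged.

The result is Bayesian in the cluster vectors, and its lower-order constants depend on the fixed item set and prior. We do not know whether the term $u\ln\ln T$ can be removed, which matters when $m$ is only polylogarithmic in $T$. Priors without a margin, for which single-user regret is typically of order $\ln^2 n$ [11], also remain open.
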